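\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tight Coverage Bounds for the DARPA Network Challenge Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chitnis, Hajiaghayi, Katz and Mukherjee modeled the DARPA Network Challenge as a game in which risk-averse players form groups
to search for a balloon. They proved that when each player covers a unit ball in $\R^d$, a richest group in a Nash Equilibrium
covers at least a $3^{-d}$-fraction of the total volume. We determine the best possible fraction up to a factor independent of
the dimension. For every fixed risk aversion factor $r\in(0,1)$, as $d\to\infty$, it is
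\[
\Theta_r\Big(\frac{d}{\sqrt{\ln d}}\cdot 2^{-d/2}\cdot e^{\Phi^{-1}(r)\sqrt d/2}\Big),
\]
where $\Phi$ is the standard normal distribution function. Every richest group covers this much, and there are equilibria in
which no group covers more. These equilibria also show that a second, subexponential bound stated by Chitnis et al.\ is false
for large $d$. For $2\le d\le 6$ we prove a bound strictly stronger than that statement.

On the line we show that their bound is optimal. For regular graphs of each degree at least two, we improve their bound to the
exact worst-case fraction covered by a richest group. For general graphs we answer their open problem: all groups can cover an
arbitrarily small fraction even when defection to an empty group is allowed.
\end{abstract}

\section{Introduction}

An agency that wants a large region searched quickly can offer a prize and let the searchers organize themselves. The best
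known experiment of this kind is the 2009 DARPA Network Challenge, in which teams raced to locate ten balloons. Chitnis,
Hajiaghayi, Katz and Mukherjee~\cite{CHKM} proposed a game that describes which teams are stable in such a contest. A recruit
enlarges the region a team can see, but also takes a share of the prize. The question for the agency is how much of the region
the best team is guaranteed to see.

\medskip
\textbf{The Coverage Guarantee:} For players in $\R^d$, Theorem~5.3 of~\cite{CHKM} guarantees a fraction $3^{-d}$. Theorem~5.6
of the same paper states the stronger guarantee
\begin{equation}\label{eq:claimed}
(1+2\delta)^{-d},\qquad \delta=\sqrt{1-(r/2d)^{2/(d-1)}},
\end{equation}
where $r$ is the risk aversion factor. Its proof assumes that if a group covers an $r$-fraction of a ball, then a single member
of the group does. This does not follow, and the statement turns out to be false. For fixed $r$, the
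quantity~\eqref{eq:claimed} is $e^{-O(\sqrt{d\ln d})}$. Our main result (Theorem~\ref{thm:main}) is that, for fixed $r$ and
large $d$, the true guarantee has order
\[
\frac{d}{\sqrt{\ln d}}\cdot 2^{-d/2}\cdot e^{\Phi^{-1}(r)\sqrt d/2}.
\]
Thus the base $3$ improves to $\sqrt2$ and no further, and risk aversion enters at order $\sqrt d$ in the exponent. The
exponential factors come from a short averaging argument. The factor $d/\sqrt{\ln d}$ comes from a tradeoff. A group that
covers little and still wants no outsider must have members whose balls overlap, but overlap makes outsiders more attractive
to it.

We also give an explicit bound for every $d$ and $r$, which exceeds~\eqref{eq:claimed} for $2\le d\le6$. In the plane with
$r=1/2$ it is about $0.21$, against $0.11$. For regular graphs we find the exact guarantee for a richest group. It tends to $r$
as the degree grows, whereas the bound of~\cite{CHKM} tends to $r/(1+r)$.

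\medskip
\textbf{Related Work:} The closest work is~\cite{CHKM}, and we know of no later improvement or correction of its bounds.
Pickard et al.~\cite{Pickard} describe the recruitment scheme that won the Challenge. Since the members of a group all have the
same utility, the game is a hedonic game with the common ranking property of Farrell and Scotchmer~\cite{FS}. Caskurlu and
Kizilkaya~\cite{CK} study stable partitions and their efficiency in that generality.

Bounding a union of balls, each of which has a given fraction of its volume in a given set, is the problem of Tauberian
constants in harmonic analysis. Hagelstein and Parissis~\cite{HP} and M.~Mukherjee~\cite{Muk} treat balls of arbitrary radii in
a fixed dimension as the fraction tends to one. Here the radii are equal and the dimension grows. Our averaging argument
(Lemma~\ref{lem:simple}) is a geometric relative of Ruzsa's triangle inequality (see~\cite{TV}) and of Zamir's half-bit bound in
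source coding~\cite{Zamir}. Covering a ball by randomly placed smaller balls goes back to Rogers~\cite{Rogers}. Random centers
on a sphere, and second-order terms given by Gaussian quantiles, are familiar in lossy compression~\cite{KV,ZTM}.

\medskip
\textbf{Organization of the paper:} Section~\ref{sec:model} recalls the game, and Section~\ref{sec:reduction} reduces the
coverage question to geometry. Sections~\ref{sec:line}, \ref{sec:euclid} and~\ref{sec:graph} treat the line, Euclidean space and
graphs. Section~\ref{sec:open} lists what remains open.

\section{The Model}\label{sec:model}

We use the model of~\cite{CHKM}. There are finitely many players. In $\R^d$, a player at $x$ covers $B_x=B(x,1)$, where
$B(x,R)$ is the closed ball of radius $R$ about $x$. We write $\mu$ for volume, scaled so that $\mu(B(x,R))=R^d$. In a graph, the
players are the vertices, $B_x$ is the closed neighborhood of $x$, and $\mu$ counts vertices. For a set $S$ of players or
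locations let $A_S=\bigcup_{s\in S}B_s$. Let $A$ be the region covered by all the players, so that $\mu(A)$ is the total volume.

The players are partitioned into groups. A group shares the prize equally, and a player values an amount $a$ of money at
$a^{1-r}$, where $0<r<1$. Up to a factor common to all groups, each member of $S$ has expected utility
\[
U(S)=\mu(A_S)/|S|^{1-r}.
\]
Groups $S$ and $T$ \emph{merge} if $U(S\cup T)>\max\{U(S),U(T)\}$. A player $x\in S$ \emph{defects} to another group $T$ if
$U(T\cup\{x\})>\max\{U(S),U(T)\}$. A \emph{Nash Equilibrium} is a partition that admits neither operation. A group of the
partition is \emph{richest} if it maximizes $U$.

One may also let $x\in S$ \emph{defect to an empty group} when $U(\{x\})>U(S)$. Our results hold under both conventions: the
lower bounds never use this operation, and the equilibria we construct are stable against it.

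\begin{definition}
Let $\rho_d(r)$ be the infimum, over all placements of players in $\R^d$ and all Nash equilibria, of the largest fraction
$\mu(A_S)/\mu(A)$ covered by a group $S$.
\end{definition}

\section{Bounds from the Contribution of One Player}\label{sec:reduction}

The first lemma is the argument of~\cite[Lemma~5.2]{CHKM}, except that we keep the average coverage $\mu(A_S)/|S|$ instead of
bounding it by the coverage of one player.

\begin{lemma}\label{lem:richest}
If $S$ is a richest group in a Nash Equilibrium, then every player $x$ satisfies
\begin{equation}\label{eq:marginal}
\mu(B_x\setminus A_S)<(1-r)\,\mu(A_S)/|S|.
\end{equation}
\end{lemma}
\begin{proof}
This is clear for $x\in S$. If $x\notin S$ and $U(S\cup\{x\})>U(S)$, then $x$ would defect to $S$, since $S$ is richest. Hence
$1+\mu(B_x\setminus A_S)/\mu(A_S)\le(1+1/|S|)^{1-r}<1+(1-r)/|S|$.
\end{proof}

In Euclidean space this condition has a converse.

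\begin{lemma}\label{lem:converse}
Let $S,X\subset\R^d$ be finite and nonempty, and suppose that~\eqref{eq:marginal} holds for every $x\in X$. Then
$\rho_d(r)\le\mu(A_S)/\mu(A_X)$.
\end{lemma}
\begin{proof}
Put $n=|S|$, $F=\mu(A_S)$ and $a=\max_{x\in X}\mu(B_x\setminus A_S)$, so that $a/F<(1-r)/n$. Take $m$ translates of the pair
$(S,X)$, far apart from one another, and let $S'$ and $X'$ be the unions of the copies of $S$ and of $X$. For each $x\in X'$
create a group of $mn+1$ new players, one at each point of $S'$ and one at $x$. Each group covers a volume between $mF$ and
$mF+1$.

Let $m$ be large. Merging multiplies the utility of a group by at most $(1+2/(mF))\,2^{r-1}<1$. Accepting a player multiplies
it by at most
\[
\Big(1+\frac a{mF}\Big)\Big(1+\frac1{mn+1}\Big)^{r-1}=1+\frac1m\Big(\frac aF-\frac{1-r}n\Big)+O(m^{-2})<1 .
\]
A lone player has utility $1$, while every group has utility at least $mF/(mn+1)^{1-r}>1$. So the partition is a Nash
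Equilibrium. Each group covers a fraction at most $(mF+1)/(m\mu(A_X))$, and we let $m\to\infty$.
\end{proof}

The three comparisons above are strict. They therefore survive a small perturbation that puts all players at distinct points.

\section{The One-Dimensional (Line) Case}\label{sec:line}

As a first application, we show that the known bound on the line cannot be improved.

\begin{theorem}
For every $r\in(0,1)$ we have $\rho_1(r)=1/(3-2r)$.
\end{theorem}
\begin{proof}
The lower bound is~\cite[Theorem~4.3]{CHKM}; it is also the case $d=1$ of Theorem~\ref{thm:explicit} below. For the upper bound
apply Lemma~\ref{lem:converse} to $S=\{0\}$ and $X=\{-a,0,a\}$ with $0<a<2(1-r)$. Here $\mu(B_x\setminus A_S)\le a/2<1-r$ and
$\mu(A_X)=1+a$. Let $a\to2(1-r)$.
\end{proof}

\section{The Euclidean $d$-dimensional Case}\label{sec:euclid}

We begin with a bound suited to small dimensions. It uses~\cite[Lemma~5.1]{CHKM}: for finite $S\subset\R^d$ and $t\ge1$,
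\begin{equation}\label{eq:dilate}
\mu\Big(\bigcup_{s\in S}B(s,t)\Big)\le t^d\mu(A_S).
\end{equation}
Let $V_d$ be the Lebesgue volume of the unit ball and put $\kappa=V_{d-1}/V_d$.

\begin{theorem}\label{thm:explicit}
Let $e$ be a unit vector and define $\gamma\in(0,2)$ by $\mu(B_0\cap B(e,\gamma))=1-r$. Every richest group in a Nash
Equilibrium covers at least a $(1+\gamma)^{-d}$-fraction of the total volume. For $2\le d\le6$ and every $r\in(0,1)$, this is
strictly larger than~\eqref{eq:claimed}.
\end{theorem}
\begin{proof}
Let $S$ be richest, let $x$ be a player and let $y\in B_x$. The intersection of two balls does not lose volume when their
centers approach, so $\mu(B_x\cap B(y,\gamma))\ge1-r$. Lemma~\ref{lem:richest} gives $\mu(B_x\setminus A_S)<1-r$, so
$B(y,\gamma)$ meets $A_S$. Thus $A\subseteq\bigcup_{s\in S}B(s,1+\gamma)$, and~\eqref{eq:dilate} proves the bound.

For $d\ge2$ write $\gamma=2\cos\alpha$ with $0<\alpha<\pi/2$. Polar coordinates about $e$ give
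\[
r=\mu(B_0\setminus B(e,\gamma))=\frac{(d-1)\kappa}{d}\int_0^\alpha\big((2\cos\theta)^d-\gamma^d\big)\sin^{d-2}\theta\,d\theta
<\frac{2^d\kappa}{d}\sin^{d-1}\alpha .
\]
For $d=2,\dots,6$ the values of $\kappa$ are $\frac2\pi,\frac34,\frac8{3\pi},\frac{15}{16},\frac{16}{5\pi}$, and in each case
$2^d\kappa\le2d^2$. Hence $\sin^{d-1}\alpha>r/(2d)$, which says that $\gamma<2\delta$.
\end{proof}

For the rest of this section $r$ is fixed and $d$ is sufficiently large in terms of $r$. The positive constants $c,C$ may
change from line to line. They and all implied constants may depend on $r$ unless they are called absolute. Put
\[
q=\Phi^{-1}(r),\qquad Q=2^{-d/2}e^{q\sqrt d/2}.
\]
The \emph{overlap} of $S$ is $W(S)=|S|-\mu(A_S)$. With $\omega=W(S)/|S|$, condition~\eqref{eq:marginal} reads
\begin{equation}\label{eq:covered}
\mu(B_x\cap A_S)>r+(1-r)\omega .
\end{equation}
We use the following standard estimates.
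\begin{enumerate}
\item[(F1)] A coordinate of a uniform point of $B_0$ has density $\kappa(1-t^2)^{(d-1)/2}$, and
$\kappa=\sqrt{d/2\pi}\,(1+O(1/d))$. Hence its distribution function $H$ satisfies
$H^{-1}(\beta)=\Phi^{-1}(\beta)/\sqrt d+O(d^{-3/2})$, uniformly for $\beta$ in a compact subset of $(0,1)$.
\item[(F2)] For $0\le t\le1$ we have $1-H(t)\le(1-t^2)^{d/2}$, and $\mu(B_x\cap B_s)\le(1-t^2)^{d/2}$ if $|x-s|\ge2t$. Indeed,
the cap and the lens each lie in a ball of radius $\sqrt{1-t^2}$.
\item[(F3)] A coordinate of a uniform point of the unit sphere of $\R^m$, $m\ge3$, has density proportional to
$(1-t^2)^{(m-3)/2}$. It exceeds $t\ge0$ with probability at most $e^{-mt^2/2}$~\cite[Lemma~2.2]{Ball}. For $t\in[0.4,0.8]$,
integrating the density shows that this probability is $\Theta(m^{-1/2}(1-t^2)^{m/2})$, with absolute constants.
\end{enumerate}

\subsection{The Lower Bound}

Let $X\subset\R^d$ be finite. For $y\in A_X$ let $x=x(y)$ be the nearest point of $X$, with ties broken in a fixed order.
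Ignoring the null set $X$, write
\[
y=x+bu,\qquad b=b(y)\in(0,1],\qquad |u|=1 .
\]
Given a number $h$ with $|h|\le1/4$ and a point $z$, put
\[
R=\sqrt{2-2h},\qquad \eps=R^2-|y-z|^2,\qquad t=\ip{z-x}{u}.
\]
Expanding $|y-z|^2$ gives the identity
\begin{equation}\label{eq:identity}
\eps=\big(1-|z-x|^2\big)+2b(t-h)+(1-b)(1+b-2h).
\end{equation}
The next lemma already yields the base $\sqrt2$.

\begin{lemma}\label{lem:simple}
If $\mu(B_x\cap A_S)\ge\beta$ for all $x\in X$, then $(\beta-H(h))\,\mu(A_X)\le R^d\mu(A_S)$.
\end{lemma}
\begin{proof}
For each $y\in A_X$, the points $z\in B_x\cap A_S$ with $t\ge h$ have measure at least $\beta-H(h)$. By~\eqref{eq:identity} they
satisfy $|y-z|\le R$. On the other hand, the pairs $(y,z)$ with $z\in A_S$ and $|y-z|\le R$ have measure $R^d\mu(A_S)$.
\end{proof}

We now show that nearly all of this count can be charged to the overlap of $S$, and at a better rate.

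\begin{lemma}\label{lem:overlap}
Fix $K>0$, let $d$ be large in terms of $K$, and let $|h|\le K/\sqrt d$. If $\mu(B_x\cap A_S)\ge H(h)+d^{-1/2}$ for all
$x\in X$, then
\[
\mu(A_X)\le CR^d\Big(W(S)\sqrt{\frac{\ln d}{d}}+\frac{|S|}{d^{3/2}}\Big),
\]
where $C$ depends at most on $K$.
\end{lemma}
\begin{proof}
Put $n=|S|$, $\eps_0=12(\ln d)/d$ and $\Delta=1/\sqrt{d\ln d}$. All $o(1)$ terms below are uniform in $S$, $X$ and $h$; in
particular $R^2=2+o(1)\le3$. Let $\nu$ be the measure on triples $(s,y,z)$ given by counting measure on $S$ times
$\mu\times\mu$. Let
\[
\mathcal T=\{(s,y,z):\ y\in A_X,\ z\in B_s\cap B_x,\ t\ge h\}.
\]
The hypothesis gives $\nu(\mathcal T)\ge\mu(A_X)/\sqrt d$. On $\mathcal T$ the three terms in~\eqref{eq:identity} are
nonnegative, so
\begin{equation}\label{eq:onT}
0\le1-|z-x|^2\le\eps,\qquad 1-b\le2\eps .
\end{equation}

\medskip\noindent\emph{Step 1: removing atypical triples.}
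The set $\mathcal T$ lies in $\mathcal T_0=\{(s,y,z):z\in B_s,\ |y-z|\le R\}$, which has measure $nR^d$. We make four removals
from $\mathcal T$, each of measure $O(nR^d/d^2)$.

(a) Remove the triples with $\eps>\eps_0$. Their proportion in $\mathcal T_0$ is $(1-\eps_0/R^2)^{d/2}\le d^{-2}$.

(b) Remove those with $|z-s|<1-d^{-1/4}$ or $|\ip{z-s}{y-z}|>d^{-1/4}$. By (F2), their proportion in $\mathcal T_0$ is at most
$e^{-d^{3/4}}+2e^{-\sqrt d/6}$. The remaining triples satisfy
\begin{equation}\label{eq:shape}
b,\ |z-x|,\ |z-s|=1-o(1),\qquad |y-z|^2=2+o(1),\qquad |y-s|^2=3+o(1).
\end{equation}

(c) Remove those with $|x-s|^2>3/2$. Given $s$, the point $y$ lies in a ball of measure $(3+o(1))^{d/2}$. Given $s$ and $y$, the
point $z$ lies in $B_s\cap B_x$, of measure at most $(5/8)^{d/2}$. So we remove at most $n(15/8+o(1))^{d/2}$, which is
exponentially smaller than $nR^d$. The remaining triples satisfy
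\begin{equation}\label{eq:behind}
\ip{x-s}{u}=\frac{|y-s|^2-|x-s|^2-b^2}{2b}\ge\frac14-o(1).
\end{equation}

By~\eqref{eq:shape}, the angle $xyz$ is $45^\circ+o(1)$ and the angle $syz$ is $\arctan(1/\sqrt2)+o(1)$, where
$\arctan(1/\sqrt2)\approx35.3^\circ$. So the angle $xys$ lies between $9^\circ$ and $81^\circ$. Call the line through $s$ and
$y$ the \emph{axis}. The distance of $x$ from the axis lies in $[0.15,1]$, and that of $z$ lies in $[0.8,1]$. Let $\theta$ be
the cosine of the angle between the components of $x-y$ and $z-y$ orthogonal to the axis.

(d) Remove the triples with $|\theta|>3\sqrt{(\ln d)/d}$. For fixed $s$ and $y$, the set $B_s\cap B(y,R)$ is invariant under
rotations about the axis. By (F3) with $m=d-1$, we remove at most a $2d^{-4}$-fraction of it.

Let $\mathcal T'$ be what is left. Then
\begin{equation}\label{eq:step1}
\mu(A_X)/\sqrt d\le\nu(\mathcal T')+CnR^d/d^2 .
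\end{equation}

\medskip\noindent\emph{Step 2: rotating about the axis.}
Define
\[
\mathcal U=\big\{(s,y,z):\ y\in A_X,\ z\in B_s\cap B_x,\ 0\le\eps\le\eps_0,\ 1-b\le2\eps,\ \ip{z-s}{u}\ge1/5\big\}.
\]
We claim that
\begin{equation}\label{eq:step2}
\nu(\mathcal T')\le\frac C\Delta\int_{\mathcal U}\eps\,d\nu .
\end{equation}
Fix $(s,y,z^*)\in\mathcal T'$, and let $\theta^*$ be its value of $\theta$. Let $z$ range over the $(d-2)$-sphere obtained by
rotating $z^*$ about the axis. On this sphere $|z-s|$ and $\eps$ are constant. Moreover $|z-x|^2=a-\lambda\theta$, where $a$ is
constant and $\lambda\in[1/5,2]$ is twice the product of the distances of $x$ and $z^*$ from the axis.

By~\eqref{eq:onT}, the points of the sphere that give triples in $\mathcal T'$ have $|\theta-\theta^*|\le5\eps\le\Delta$. On
the other hand, every point with $\theta\in[\theta^*,\theta^*+\Delta]$ gives a triple in $\mathcal U$. Indeed, such a point has
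$1-o(1)\le|z-x|\le1$. Then~\eqref{eq:identity} gives $t=o(1)$, and~\eqref{eq:behind} gives
$\ip{z-s}{u}=t+\ip{x-s}{u}\ge1/5$. The other conditions are inherited from $z^*$.

The density of $\theta$ on the sphere is proportional to $(1-\theta^2)^{(d-4)/2}$. On $[\theta^*-\Delta,\theta^*+\Delta]$ its
logarithmic derivative is $O(\sqrt{d\ln d})=O(1/\Delta)$, so it varies there by a bounded factor. The part of the sphere in
$\mathcal T'$ therefore has at most $C\eps/\Delta$ times the measure of the part in $\mathcal U$. Integrating over the spheres,
and then over $y$ and $s$, proves~\eqref{eq:step2}.

\medskip\noindent\emph{Step 3: points covered for the first time.}
Order $S$, and let $W_s$ be the part of $B_s$ covered by earlier members. The sets $B_s\setminus W_s$ are disjoint, and
$\sum_s\mu(W_s)=W(S)$.

Fix $y$. If $y$ occurs in a triple $(s,y,z)\in\mathcal U$, then $b\ge3/4$, $z\in B_x$ and $0\le\eps\le\eps_0$,
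and~\eqref{eq:identity} gives $t\le1/4$. As $z$ moves along a line parallel to $u$, we have $d\eps/dt=2(b-t)\ge1$ for
$t\le1/4$. So the possible points $z$ meet each such line in length at most $\eps_0$, and they have measure at most
$\kappa\eps_0$. Each of them lies in $B_s\setminus W_s$ for at most one $s$. Hence
\begin{equation}\label{eq:step3}
\int_{\mathcal U\cap\{z\notin W_s\}}\eps\,d\nu\le\kappa\eps_0^2\,\mu(A_X).
\end{equation}

\medskip\noindent\emph{Step 4: points covered again.}
Fix $s$ and $z\in W_s\setminus\{s\}$, and let $e=(z-s)/|z-s|$. For $j\ge1$ let $Y_j$ be the set of $y$ with
$(s,y,z)\in\mathcal U$ and $(j-1)/d\le\eps<j/d$. On $Y_j$ we have $b\ge1/2$, $b^2\ge1-4j/d$ and $\ip eu\ge1/5$.

Suppose that $y$ and $y'=y-\ell e$ both lie in $Y_j$, where $0<\ell\le1/10$. Since $b(y')$ is the distance from $y'$ to $X$,
\[
1-\frac{4j}d\le b(y')^2\le|y'-x(y)|^2\le1-\frac\ell5+\ell^2\le1-\frac\ell{10}.
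\]
So $\ell\le40j/d$. As $Y_j\subseteq B(z,2)$, every line parallel to $e$ meets $Y_j$ in length at most $1600j/d$. If $Y_j$ is
nonempty, its projection along $e$ lies in a ball of radius $(R^2-(j-1)/d)^{1/2}$. Therefore
$\mu(Y_j)\le C\kappa\,(j/d)\,R^de^{-j/12}$. Multiplying by $j/d$, summing over $j$, and integrating over $z$ and $s$, we get
\begin{equation}\label{eq:step4}
\int_{\mathcal U\cap\{z\in W_s\}}\eps\,d\nu\le C\,W(S)R^dd^{-3/2}.
\end{equation}

Together, \eqref{eq:step1}--\eqref{eq:step4} give
\[
\frac{\mu(A_X)}{\sqrt d}\le C\,\frac{(\ln d)^{5/2}}d\,\mu(A_X)+C\,W(S)R^d\frac{\sqrt{\ln d}}d+C\,\frac{nR^d}{d^2}.
\]
For large $d$ the first term on the right is at most half of the left side, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:lower}
Every richest group $S$ in a Nash Equilibrium satisfies $\mu(A_S)/\mu(A)\ge c\,Qd/\sqrt{\ln d}$.
\end{lemma}
\begin{proof}
Let $X$ be the set of all locations of players, so that $A_X=A$ and~\eqref{eq:covered} holds on $X$. We use (F1), together with
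$R^d\le2^{d/2}e^{-hd/2}$ and $(\Phi^{-1})'\ge\sqrt{2\pi}>2$.

Suppose first that $\omega>1/2$, and choose $h$ with $H(h)=r+(1-r)/4$. Lemma~\ref{lem:simple} with $\beta=r+(1-r)/2$ gives
$\mu(A_S)/\mu(A)\ge cR^{-d}\ge c\,Qe^{(1-r)\sqrt d/4}$, which is more than we need.

Now suppose that $\omega\le1/2$, and choose $h$ with $H(h)=r+(1-r)\omega-d^{-1/2}$. Then $|h|\le K/\sqrt d$, where $K$ depends
only on $r$, and
\[
h\ge\frac{q+2(1-r)\omega}{\sqrt d}-\frac Cd,\qquad\text{so}\qquad R^d\le\frac CQ\,e^{-(1-r)\omega\sqrt d}.
\]
Since $|S|\le2\mu(A_S)$, Lemma~\ref{lem:overlap} gives
\[
\frac{\mu(A)}{\mu(A_S)}\le\frac CQ\,e^{-(1-r)\omega\sqrt d}\Big(\omega\sqrt{\frac{\ln d}d}+d^{-3/2}\Big)
\le\frac CQ\cdot\frac{\sqrt{\ln d}}d .
\]
The last step uses $\omega e^{-(1-r)\omega\sqrt d}\le1/((1-r)\sqrt d)$.
\end{proof}

\subsection{The Upper Bound}

Players on the unit sphere can together cover a ball of radius $2$. However, each of them has an $r$-fraction of its own ball
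within distance about $\sqrt2$ of the origin. We cover this inner region by random unit balls. Their centers are pushed
slightly outward to reduce the overlap.

\begin{lemma}\label{lem:upper}
There are finite sets $S,X\subset\R^d$ such that~\eqref{eq:covered} holds for every $x\in X$ and
$\mu(A_S)/\mu(A_X)\le C\,Qd/\sqrt{\ln d}$.
\end{lemma}
\begin{proof}
For $|\sigma-1|\le1/100$, let $s$ be uniform on the sphere of radius $\sigma$ about the origin. Let $\varphi_\sigma(a)$ be the
probability that $B_s$ contains a given point of norm $a$. We also regard $\varphi_\sigma$ as a radial function on $\R^d$. It has
$\mu$-integral $1$, of which at most $0.8^{d/2}$ comes from $B_0$, by (F2).

The probability $\varphi_\sigma(a)$ is the one in (F3), with $m=d$ and threshold $\xi=(a^2+\sigma^2-1)/(2a\sigma)$. So it is
nonincreasing for $a\ge1$. If $\tau=\tau(a)=(a^2-\sigma^2-1)/(2\sigma)$, then $a^2(1-\xi^2)=1-\tau^2$. Hence, with absolute
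constants,
\begin{equation}\label{eq:phi}
a^d\varphi_\sigma(a)=\Theta\big(d^{-1/2}(1-\tau^2)^{d/2}\big)\qquad(1\le a\le3/2).
\end{equation}

Let $L$ be an absolute constant, to be chosen below. Put
\[
D=\sqrt{2+2H^{-1}(r+L/\sqrt d)},\quad \tau_0=\sqrt{\frac{\ln d}{2d}},\quad
\sigma=\tau_0+\sqrt{\tau_0^2+D^2-1},\quad n_0=\lceil d^{3/4}D^d\rceil .
\]
Then $D=\sqrt2+o(1)$, $\sigma=1+o(1)$ and $\tau(D)=-\tau_0$, and (F1) gives $D^d\le C\,2^dQ$. If $|x|=1$ and $w\in B_0$, then
$|x+w|^2\le2+2\ip xw$. Thus
\begin{equation}\label{eq:inner}
\mu(B_x\cap B(0,D))\ge r+L/\sqrt d\qquad(|x|=1).
\end{equation}

Let $S_0$ consist of $n_0$ independent uniform points on the sphere of radius $\sigma$, and put $\lambda=n_0\varphi_\sigma$. We
write $a=De^{v/d}$, so that the radial volume element is $a^d\,dv$. For $|v|\le\ln d$ we have $\tau=-\tau_0+O((\ln d)/d)$, and
hence $(1-\tau^2)^{d/2}=(1+o(1))d^{-1/4}$. By~\eqref{eq:phi},
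\begin{equation}\label{eq:lambda}
\lambda(De^{v/d})=\Theta(e^{-v})\qquad(|v|\le\ln d).
\end{equation}
The constants here are absolute once $d$ is large in terms of $r$ and $L$.

\medskip\noindent\emph{The overlap.}
The overlap is at most the sum, over $s\in S_0$, of the volume that $B_s$ shares with the other balls. Therefore
$\mathbb E\,W(S_0)\le\int\lambda\min\{1,\lambda\}\,d\mu$. The region $a\le1$ contributes at most $n_0\,0.8^{d/2}$.
By~\eqref{eq:phi} and the substitution $a\mapsto-\tau(a)$, the region $1\le a\le D$ contributes at most
\[
Cn_0\sqrt d\int_{\tau_0}^\infty e^{-d\tau^2/2}\,d\tau\le\frac{Cn_0\,d^{-1/4}}{\sqrt{\ln d}} .
\]
The region $0\le v\le\ln d$ contributes $O(D^d)$ by~\eqref{eq:lambda}. Beyond it $\lambda\le C/d$, so the rest contributes
$O(n_0/d)$. In total,
\[
\mathbb E\,W(S_0)\le CD^d\sqrt{d/\ln d}.
\]

\medskip\noindent\emph{The uncovered volume.}
Let $g(x)=\mu\big((B_x\cap B(0,D))\setminus A_{S_0}\big)$, and let $\bar g$ be its average over the unit sphere. A point of norm
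$a$ is uncovered with probability at most $e^{-\lambda(a)}$. Split $B(0,D)$ at $a=1$ and at $v=-\ln d$. Using~\eqref{eq:phi} for
$\varphi_1$, and~\eqref{eq:lambda} and monotonicity for $\lambda$, we obtain
\[
\mathbb E\,\bar g\le\int_{B(0,D)}\varphi_1e^{-\lambda}\,d\mu
\le0.8^{d/2}+e^{-cd}+\frac C{\sqrt d}\int_{-\infty}^0\exp(-ce^{-v})\,dv\le\frac{C_0}{\sqrt d}.
\]
The constants in this line are absolute. In particular $C_0$ does not depend on $L$, and we set $L=6C_0+1$.

\medskip\noindent\emph{The sets $S$ and $X$.}
By Markov's inequality we can fix $S_0$ so that $W(S_0)$ and $\bar g$ are both at most three times their expectations. Let $X_0$
be the set of unit vectors $x$ with $g(x)\le6C_0/\sqrt d$. It occupies at least half of the unit sphere, and
by~\eqref{eq:inner} every $x\in X_0$ has $\mu(B_x\cap A_{S_0})\ge r+1/\sqrt d$.

The open unit ball about $x$ contains the open segment from $0$ to $2x$. So the open unit balls centered in $X_0$ cover a volume
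of at least $2^{d-1}$. Countably many of them have the same union, so some finite $X\subseteq X_0$ has $\mu(A_X)\ge2^{d-2}$.

Finally, obtain $S$ from $S_0$ by adding points whose balls meet no other ball, until
\[
|S|=\max\big\{n_0,\lceil\sqrt d\,W(S_0)\rceil\big\}\le CD^d\,d/\sqrt{\ln d}.
\]
This does not change the overlap, so $\omega\le1/\sqrt d$ and~\eqref{eq:covered} holds on $X$. Moreover
$\mu(A_S)/\mu(A_X)\le4|S|/2^d\le C\,Qd/\sqrt{\ln d}$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
For every $r\in(0,1)$ there are positive constants $c_r$, $C_r$ and $d_r$ such that, for all $d\ge d_r$,
\[
c_r\,\frac d{\sqrt{\ln d}}\,2^{-d/2}e^{\Phi^{-1}(r)\sqrt d/2}\ \le\ \rho_d(r)\ \le\
C_r\,\frac d{\sqrt{\ln d}}\,2^{-d/2}e^{\Phi^{-1}(r)\sqrt d/2}.
\]
Moreover, the lower bound holds for the fraction covered by every richest group in every Nash Equilibrium.
\end{theorem}
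\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. The upper bound follows from Lemmas~\ref{lem:upper} and~\ref{lem:converse}, since
\eqref{eq:covered} is equivalent to~\eqref{eq:marginal}.
\end{proof}

In~\eqref{eq:claimed} we have $\delta^2\le2\ln(2d/r)/(d-1)$, so $(1+2\delta)^{-d}\ge e^{-O(\sqrt{d\ln d})}$. Hence
Theorem~5.6 of~\cite{CHKM} fails for every fixed $r$ and all sufficiently large $d$.

\section{The Graph Case}\label{sec:graph}

For $f$-regular graphs, Theorem~6.2 of~\cite{CHKM} gives the fraction $\big(1+\frac{f-1}{r(f+1)}\big)^{-1}$ by counting the
edges that leave $A_S$. The same count becomes exact once Lemma~\ref{lem:richest} is applied also to the vertices inside $A_S$.

\begin{theorem}\label{thm:regular}
Let $f\ge2$, $k=\lfloor r(f+1)\rfloor+1$ and $k'=\max\{k,2\}$. In a Nash Equilibrium on an $f$-regular graph, every richest group
covers at least a fraction
\[
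\eta=\Big(1+\frac{f(f+1-k')}{k(f+1)}\Big)^{-1}\ \ge\ \frac k{f+1}\ >\ r
\]
of the vertices. For every $f\ge2$ and $r\in(0,1)$, some $f$-regular graph has a Nash Equilibrium whose unique richest group
covers exactly the fraction $\eta$.
\end{theorem}
\begin{proof}
We have $\eta=\frac{f+1}{f^2+1}$ if $k=1$, and $\eta=\frac{k(f+1)}{f(f+1)+k}$ if $2\le k\le f+1$. In both cases
$\eta\ge k/(f+1)$.

Let $S$ be richest. By Lemma~\ref{lem:richest}, every closed neighborhood has at least $k$ vertices in $A_S$. So every vertex
outside $A_S$ has at least $k$ neighbors in $A_S$. The closed neighborhood of a vertex of $A_S\setminus S$ contains that vertex
and a member of $S$, so such a vertex has at most $f+1-k'$ neighbors outside $A_S$. Members of $S$ have none. Since
$|S|\ge|A_S|/(f+1)$,
\[
k\,(|A|-|A_S|)\le(|A_S|-|S|)(f+1-k')\le|A_S|\,\frac{f(f+1-k')}{f+1},
\]
which is the lower bound.

We turn to equality. If $k=f+1$, then $\eta=1$, and we put all vertices of a large $f$-regular graph in one group. Otherwise let
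$n$ be a large multiple of $2k$. Take $n$ disjoint stars with $f$ leaves each; let $S$ be the set of centers and $P$ the set of
leaves. Add a set $Z$ of $nf(f+1-k')/k$ vertices. Join $P$ to $Z$ by a simple bipartite graph with degree $f+1-k'$ on $P$ and
degree $k$ on $Z$. Add a $(k'-2)$-regular graph on $P$ and an $(f-k)$-regular graph on $Z$; both sets are large and of even size.
The resulting graph is $f$-regular. It has $pn$ vertices, where $p=(f+1)/\eta$, and $S$ covers an $\eta$-fraction of them.

Consider the two groups $S$ and $T=P\cup Z$. The group $T$ covers every vertex, so
\[
U(S)/U(T)=\eta\,(p-1)^{1-r}.
\]
We check that this exceeds $1$. If $k=1$, then $\eta>1/f$, $p-1=f^2$ and $1-r>1/2$, which suffices. If $k\ge2$, put
$a=1-k/(f+1)\in(0,1-r)$. Then $\eta\ge1-a$ and $p-1=f/(1-a)$, so the ratio exceeds $(1-a)^{1-a}f^a\ge(f/e)^a$. This settles
$f\ge3$. For $f=k=2$ the ratio exceeds $\frac34\cdot3^{1/3}>1$.

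Thus $S$ is the unique richest group. The group $T$ gains no coverage from new members, so it neither merges nor accepts a
player. A vertex of $T$ adds at most $f+1-k<(1-r)(f+1)$ vertices to $A_S$. For large $n$, accepting it multiplies $U(S)$ by at
most
\[
\Big(1+\frac{f+1-k}{n(f+1)}\Big)\Big(1+\frac1n\Big)^{r-1}<1 .
\]
Finally, both utilities tend to infinity with $n$, while a lone player has utility $f+1$. So $\{S,T\}$ is a Nash Equilibrium.
\end{proof}

For general graphs, Theorem~6.5 of~\cite{CHKM} rules out a constant guarantee provided that defection to an empty group is
forbidden. Removing this proviso is the open problem posed there. It can be solved by combining their graph, a clique with
pendant leaves, with the replication used in Lemma~\ref{lem:converse}.

\begin{theorem}
For every $r\in(0,1)$ and $c>0$ there is a connected graph with a Nash Equilibrium, stable also against defection to an empty
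group, in which every group covers less than a $c$-fraction of the vertices.
\end{theorem}
\begin{proof}
Choose $\ell\ge1$ with $2/(\ell+1)<c$. Then choose $k\ge\ell$ so large that
\[
\frac{k+2\ell}{k+\ell}<2^{1-r}\qquad\text{and}\qquad\frac\ell{k+\ell}<\frac{1-r}{\ell+1}.
\]
Take $m$ copies of a clique $v_1,\dots,v_k$ with $\ell$ leaves attached to each $v_i$, and join the copies of $v_1$ by a path.
Let group $i$ consist of all copies of $v_i$ and their leaves. It has $m(\ell+1)$ members and covers $m(k+\ell)$ of the
$mk(\ell+1)$ vertices, a fraction at most $2/(\ell+1)$.

A merge multiplies utility by $2^{r-1}(k+2\ell)/(k+\ell)<1$. A newcomer adds at most $\ell$ vertices, so for large $m$ accepting
one multiplies utility by at most
\[
\Big(1+\frac\ell{m(k+\ell)}\Big)\Big(1+\frac1{m(\ell+1)}\Big)^{r-1}<1 .
\]
A lone player has utility at most $k+\ell+2$. Each group has utility $m^r(k+\ell)/(\ell+1)^{1-r}$, which is larger when $m$ is
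large.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:open}

For fixed risk aversion, we have determined the coverage guarantee in $\R^d$ up to a factor independent of $d$. The guarantee
is exact on the line, and it is exact for richest groups in regular graphs. In general graphs no positive guarantee exists,
whether or not players may leave to search alone.

Three questions remain. The first is the exact value of $\rho_2(r)$. The second is the behavior of $\rho_d(r)$ when $r$ tends
to $0$ or $1$ as $d$ grows, which Theorem~\ref{thm:main} does not cover. The third concerns regular graphs. In the extremal
example of Theorem~\ref{thm:regular} the poorer group covers every vertex, so the guarantee for the group of largest coverage
may exceed $\eta$. We do not know its value.

\end{document}
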